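# Exact limits for estimating joint variation under isotropic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angle-based joint and individual variation explained (AJIVE) was designed for data blocks whose noise is isotropic but otherwise unspecified, and whose individual components may be correlated. We determine how accurately the joint score space can be estimated in that model when the numbers of features are proportional to the number of subjects. For any number of blocks, any fixed configuration of joint, partially shared and individual components, any signal strengths and any regular noise spectra, we find the exact asymptotic minimax risk. It is attained, adaptively over compact families of strengths, angles and spectra, by giving matrix weights to all singular vectors instead of truncating. For a single joint component each block has an effective codimension, and estimation is possible exactly when these sum to more than one. We also bound the accuracy of every method that uses only AJIVE's initial score spaces, with ranks proportional to the sample size. For a single component this bound is attained, which gives the exact cost of each such rank choice.

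## 1. Introduction

When several blocks of measurements are taken on the same subjects, one wants to know which patterns across subjects the blocks share. Lock et al. [16] posed this as a matrix decomposition. Feng, Jiang, Hannig and Marron [11] identified the joint variation with the intersection of the row spaces of the signals. Their method, AJIVE, truncates the SVD of each block and looks for directions close to all the truncated row spaces.

Their model is deliberately broad. Blocks may differ in scale and dimension, individual components may be correlated, and the noise need only be isotropic. Their analysis uses the Wedin bound and requires each signal to dominate its noise. The initial ranks are chosen from diagnostic plots, and the effect of over-specifying them is left as an open problem.

This paper finds the best possible accuracy in that model, with no condition on signal strength. Theorem 1 bounds the accuracy of every estimator in terms of a small matrix $Q$. Theorem 2 shows that a three-step relative of AJIVE attains the bound under every isotropic noise law with the given limiting spectra. Theorem 3 quantifies what is lost by truncating first.

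One operator $H$, built from the weighted singular vectors of all blocks, drives both bounds. Under a least favorable noise law, $H$ applied to the true scores satisfies the same integration by parts identity as a likelihood score. It follows that only the part of the scores in the asymptotic kernel of $H$ can be estimated. A rigidity argument then shows that this part can be recognized from the data, even when the parameters are unknown.

Minimax theory for the joint space has so far concerned rates under Gaussian noise; see Yang and Ma [23], Li and Lyu [15], and Song, Yang and Ma [21]. Joint rank selection is studied in [13, 20]. For Gaussian multi-view models, Bayes limits are given by Reeves [18], optimal block weights in [2, 12], and sharp spectral thresholds in [9, 22].

A second line of work treats one matrix with general isotropic noise. Its outliers are described in [4]. Dudeja, Liu and Ma [10] prove optimality within a class of iterative algorithms, and Chen, Liu and Ma [7] develop the rectangular case. Information-theoretic limits are predicted by the replica method in [3, 8]. Scalar versions of our weights occur in these works. To our knowledge, no exact minimax risk was available for several blocks with such noise.

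The proofs borrow conditionally free products [5] and their realization by matrices invariant under a stabilizer [6], the conditioning method of vector approximate message passing [17], Lehner's variational bound [14], and Schultz's strong convergence theorem [19].

### 1.1. Toy example

Take $K$ square blocks $X_k=\sqrt\theta\,u_kv^\top+E_k$, with unit vectors $u_k,v$, independent $N(0,1/n)$ noise entries, and $\theta<1$. The leading $o(n)$ right singular vectors of each block carry a vanishing share of $v$. AJIVE with bounded initial ranks therefore fails however large $K$ is. Yet $v$ can be estimated once $K\theta^2>1$ [2].

By Theorem 3, the leading direction in AJIVE's second step does find $v$ when there are enough blocks and the ranks are heavily over-specified. For small $\theta$ it is best to keep about 30% of the singular vectors. Truncation then raises the required number of blocks by about one third.

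Section 2 gives the model and the method. Section 3 states the main results, Section 4 compares objectives, and Appendix A contains the proofs.

## 2. Proposed method

### 2.1. Population model

We observe $K\ge2$ blocks $X_k=A_k+E_k$ of size $d_k\times n$, where $d_k/n\to c_k\in(0,\infty)$. Let the columns of the $n\times r$ matrix $V$ be an orthonormal basis of $\sum_k\operatorname{row}(A_k)$. Then
$$A_k=U_k\Theta_k^{1/2}V^\top,\qquad U_k^\top U_k=I_r,\qquad \Theta_k\succeq0 .$$
The *configuration* $(\Theta_1,\dots,\Theta_K)$ is held fixed. It records all signal strengths and all angles between score spaces. The $\Theta_k$ need not commute.

Let $\Pi_k$ project onto the range of $\Theta_k$, let $\Pi_{k,\theta}$ project onto its $\theta$-eigenspace, and let $\Pi$ project onto the intersection of the $K$ ranges. The target is $P_J=V\Pi V^\top$, the projection onto $\operatorname{row}(J)=\bigcap_k\operatorname{row}(A_k)$.

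The noise is *admissible* if the $E_k$ are independent, the law of each is invariant under left and right multiplication by orthogonal matrices, and the empirical law of its $d_k\wedge n$ singular values converges weakly in probability to a law $\rho_k$. We assume throughout that $\rho_k$ is *regular*: it has a compactly supported density whose even extension is Hölder continuous on $\mathbb R$, and $0\notin\operatorname{supp}\rho_k$ if $c_k\ne1$. Gaussian noise of any aspect ratio qualifies. The spectrum may have gaps, and the noise may have $o(n)$ outliers of any size.

Unmarked matrix norms and inner products are Frobenius.

### 2.2. Step 1: Spectral weighting

Fix a block and drop its index. With $m=c\wedge1$, put $\mu=(1-m)\delta_0+m\rho$ and
$$\varphi(z)=\int\frac{z\,d\mu(s)}{z^2-s^2},\qquad \tilde\varphi(z)=\frac1c\Big\{\varphi(z)+\frac{c-1}z\Big\},\qquad D=\varphi\tilde\varphi .$$
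Real arguments denote boundary values from the upper half-plane. By regularity these are Hölder continuous, apart from a pole of $\varphi$ or $\tilde\varphi$ at $0$ when $c\neq1$. Define
$$h(s;\theta)=\frac{|1-\theta D(s)|^2}{1+\theta|\varphi(s)|^2/c},\qquad s_0\le s\le\infty. \tag{1}$$
If $c=1$, take $s_0=0$. If $c\ne1$, then $D$ is analytic near $0$ and $D(0)<0$. In that case fix $s_0>0$ below the support of $\rho$ with $D<0$ on $[0,s_0]$, put $h(0;\theta)=1-\theta D(0)$, and interpolate linearly on $[0,s_0]$. Thus $h$ is continuous and $h(s;0)=h(\infty;\theta)=1$.

Let $h_k(s)=\sum_\theta h(s;\theta)\Pi_{k,\theta}$, with $h$ computed from block $k$. Write $S_k=(X_k^\top X_k)^{1/2}=\sum_{i=1}^n s_{k,i}v_{k,i}v_{k,i}^\top$.

**Lemma 1.** *For every $f$ continuous on $[0,\infty]$, in probability,*
$$n^{-1}\operatorname{tr}f(S_k)\to\int f\,d\mu_k,\qquad V^\top f(S_k)V\to\int f\,d\nu_k .$$
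*Here $\nu_k=\sum_\theta\nu_{k,\theta}\Pi_{k,\theta}$, and $\nu_{k,\theta}$ is the law with $\int z(z^2-s^2)^{-1}d\nu_{k,\theta}=\varphi/(1-\theta D)$. The laws $\nu_{k,\theta}$, $\theta\ge0$, are linearly independent, $\nu_{k,0}=\mu_k$, and*
$$d\nu_k\,h_k=I\,d\mu_k. \tag{2}$$

For rank one this is essentially [7, Lemma 2]. By (2), $h_k\succ0$ holds $\mu_k$-almost everywhere and $\int h_k^{-1}d\mu_k\preceq I$.

For a matrix-valued function $a_k$ attached to block $k$, write $Y\star a_k=\sum_iv_{k,i}v_{k,i}^\top Y a_k(s_{k,i})$. Define the self-adjoint operator
$$HY=\sum_kY\star h_k-(K-1)Y. \tag{3}$$
Rescaling a block, together with its parameters, leaves $H$ unchanged.

### 2.3. Step 2: Pooling the blocks

For $\Omega\succeq0$ let
$$\Phi_k(\Omega)=\Big\{\int(h_k+\Omega)^{-1}d\mu_k\Big\}^{-1}-I-\Omega .$$
Consider positive semidefinite solutions of
$$\Lambda_k=\Phi_k(\Omega_k),\qquad \Omega_k=\sum_{l\ne k}\Lambda_l,\qquad k=1,\dots,K, \tag{4}$$
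and write $\Lambda=\sum_k\Lambda_k$.

**Lemma 2.** *Equation (4) has a largest solution, and its members lie in the algebra generated by $I,\Theta_1,\dots,\Theta_K$. Every solution satisfies $\ker\Theta_k\subset\ker\Lambda_k$ and $\Theta_k(\ker\Lambda_k)\subset\ker\Lambda$.*

From the largest solution define
$$Q=\Lambda(I+\Lambda)^{-1},\qquad R^*=\operatorname{tr}\Pi-\operatorname{tr}(\Pi Q\Pi Q).$$

Call a nonzero vector *private* if it is an eigenvector of one $\Theta_k$ and is annihilated by all the others. Let $\mathcal U$ be the orthogonal complement of the span of $\ker\Lambda$ and the private vectors. By Lemma 2, $\mathcal U$ is invariant under every $\Theta_k$, and hence under the $\Lambda_k$ and $\Pi$. Since $\Pi$ annihilates private vectors,
$$\Pi\,\mathcal U^\perp\subset\ker Q. \tag{5}$$
The *visible part* of the model consists of the $\rho_k$ and the restrictions of the $\Theta_k,\Lambda_k$ to $\mathcal U$, written in some orthonormal basis. If $\mathcal U=\{0\}$, the estimator $0$ has risk $R^*$.

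### 2.4. Step 3: Final selection and outputs

The $c_k$ and the cutoffs $s_0$ are treated as given. A *candidate* $\omega$ of dimension $q$ consists of regular laws $\rho_k$, a $q\times q$ configuration with no private vector, and a solution of (4) with $\Lambda\succ0$. A nonzero visible part is a candidate.

Candidates are said to converge when the $\rho_k$ converge weakly, the $h_k$ converge uniformly, and the matrices $\Theta_k,\Lambda_k,\Pi$ converge. The input to the method is a compact family $\mathcal P$ of candidates of dimension $q$. For example, one may do the following.

- Confine the supports to a compact set, excluding $0$ if $c_k\ne1$, and bound a Hölder norm of the densities and $\|\Theta_k\|$ from above.
- Bound from below $\Lambda$, $h_k+\Omega_k$, the nonzero eigenvalues of $\Theta_k$ and of $\sum_k(I-\Pi_k)$, and the distance to configurations with a private vector.

Let $T_k=(I+S_k^2)^{-1}$ and $t=1/(1+s^2)$. For a candidate $\omega$ and $Y\in\mathbb R^{n\times q}$, put $Z_k=Y\star(h_k+\Omega_k)$ and
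$$\Delta(\omega,Y)=\|HY\|+\sum_k\sum_{j\ge0}2^{-j}\Big\{\Big|\frac{\operatorname{tr}T_k^j}{n}-\int t^jd\mu_k\Big|+\Big\|Z_k^\top T_k^jZ_k-\int t^j(\Omega_k\,d\nu_k\,\Omega_k+\Omega_k\,d\mu_k)\Big\|\Big\}.$$
All population quantities here are computed from $\omega$.

Choose finite sets $\mathcal P_n\subset\mathcal P$ of size at most $n$ that become dense, and let $p_n=\lceil\log\log n\rceil$. For $\omega\in\mathcal P_n$, take the span of the $p_n$ eigenvectors of $H$ with eigenvalues nearest zero, and a $1/p_n$-net of the ball $\|Y\|^2\le q$ in that span. Let $(\hat\omega,\hat Y)$ minimize $\Delta$ over these polynomially many pairs. The output is
$$\hat P_J=\hat Y\hat\Pi\hat Y^\top ,$$
and the estimated joint space is the range of $\hat Y\hat\Pi$.

## 3. Optimality

### 3.1. The exact minimax risk

**Theorem 1.** *Fix a configuration and regular laws $\rho_k$. There is admissible noise for which the following hold when $V,U_1,\dots,U_K$ are uniformly distributed, independently of each other and of the noise. The estimators may know the configuration and the noise law.*

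*(i) Every data-dependent orthogonal projection $\hat P$, of rank at most a deterministic $o(n)$, satisfies $\mathbb E(V^\top\hat PV)\preceq Q+o(1)I$.*

*(ii) Every estimator $\hat P$ satisfies $\liminf\mathbb E\|\hat P-P_J\|^2\ge R^*$.*

**Theorem 2.** *Take any admissible noise and any deterministic $V,U_1,\dots,U_K$.*

*(i) Suppose that $\mathcal P$ contains the visible part. Then there are random $r\times q$ matrices $O$, with orthonormal columns spanning $\mathcal U$, such that*
$$V^\top\hat Y-QO,\qquad \hat Y^\top\hat Y-O^\top QO,\qquad \hat\Theta_k-O^\top\Theta_kO,\qquad \hat\Pi-O^\top\Pi O$$
*and $\Delta(\hat\omega,\hat Y)$ all tend to zero in probability. Consequently*
$$\|\hat P_J-P_J\|^2\to R^*$$
*in probability and in mean. The squared cosines of the principal angles between the estimated and true joint spaces converge to the nonzero eigenvalues of $\Pi Q\Pi$.*

*(ii) If $q>\dim\mathcal U$, then $\Delta(\hat\omega,\hat Y)$ is bounded away from zero in probability.*

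Thus $R^*$ is the asymptotic minimax risk over isotropic noise with the given spectra. Not knowing the parameters within $\mathcal P$ costs nothing, and an over-specified $q$ shows up in $\Delta$. The same proofs apply to $\bigcap_{k\in S}\operatorname{row}(A_k)$ for any set $S$ of at least two blocks, with $\Pi$ redefined accordingly.

### 3.2. One joint component

Let $r=1$ and $\Theta_k=\theta_k>0$. Define
$$\kappa_k=1-\Big\{\int\Big(\frac{d\nu_k}{d\mu_k}\Big)^2d\mu_k\Big\}^{-1}$$
if $\nu_k\ll\mu_k$, and $\kappa_k=1$ otherwise.

**Corollary 1.** *We have $Q>0$ if and only if $\kappa_1+\dots+\kappa_K>1$. In that case the squared cosine between $V$ and the eigenvector of $H$ with smallest eigenvalue tends to $Q$ in probability.*

One can read $\kappa_k$ as an effective codimension. If block $k$ only revealed a random subspace of dimension $\alpha_kn$ containing $V$, the formula would give $\kappa_k=1-\alpha_k$. The criterion would then be the dimension count that makes $K$ such subspaces meet only in the span of $V$.

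### 3.3. The cost of initial rank selection

AJIVE starts from the projections $\tilde P_k$ onto the right singular vectors with singular values above thresholds $\tau_k$. Suppose that $\tau_k>0$ and that the density of $\rho_k$ is positive there. Put $\alpha_k=\mu_k(\tau_k,\infty)$ and $B_k=\nu_k(\tau_k,\infty)$, so the initial rank is about $\alpha_kn$. Let
$$\bar h_k(s)=\begin{cases}\alpha_kB_k^{-1},&s>\tau_k,\\(1-\alpha_k)(I-B_k)^{-1},&s\le\tau_k.\end{cases}$$
Define $\bar Q$ from the largest solution of (4) with $\bar h_k$ in place of $h_k$.

**Theorem 3.** *(i) For estimators that depend only on $\tilde P_1,\dots,\tilde P_K$, Theorem 1 holds with $\bar Q$ in place of $Q$.*

*(ii) Let $r=1$ and write $B_k=\beta_k$. Then $\bar Q>0$ if and only if*
$$\sum_k\bar\kappa_k>1,\qquad \bar\kappa_k=\frac{(\beta_k-\alpha_k)^2}{\alpha_k(1-\alpha_k)+(\beta_k-\alpha_k)^2}.$$
*In that case, under any admissible noise, the leading eigenvector of $\sum_k\frac{\beta_k-\alpha_k}{\beta_k(1-\beta_k)}\tilde P_k$ has squared cosine with $V$ tending to $\bar Q$ in probability.*

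For the purpose of crossing the threshold, the initial rank can therefore be optimized one block at a time, by maximizing $\bar\kappa_k$. We do not prove that $\bar Q$ is attained when $r>1$. All results are asymptotic, and the search in Step 3 is meant to establish attainability rather than to be fast in practice.

## 4. Optimization perspective

AJIVE maximizes $\sum_k\|\tilde P_ky\|^2$ over unit vectors $y$. For one component, the optimal method maximizes
$$\sum_k\sum_i\{1-h_k(s_{k,i})\}(v_{k,i}^\top y)^2 .$$
At an outlier created by the signal $h_k$ vanishes, so AJIVE's weight of one is correct there. Its loss comes from giving weight zero to the other singular vectors.

For $N(0,1/n)$ noise, (1) reduces on the support of $\mu$ to $h=1+\theta-\theta s^2/(c+\theta)$, and $\kappa=(\theta^2/c)\wedge1$. This recovers the optimally weighted concatenated SVD of [2, 12]. For other spectra the weights are in general not quadratic in $s$.

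In the toy example put $\tau=2\cos u$, so that $\alpha=(2u-\sin2u)/\pi$. As $\theta\to0$,
$$\frac{\bar\kappa}{\kappa}\to\frac{16\sin^6u\,\cos^2u}{\pi^2\alpha(1-\alpha)}.$$
Numerically, the maximum is about $0.75$, near $\alpha=0.3$.

## Appendix A. Proofs

We write $x\approx y$ when $\|x-y\|\to0$ in probability.

### A.1. One block

*Proof of Lemma 1.* The trace limit holds because $A$ has bounded rank. Rotate so that $\Theta$ is diagonal, with entries $\theta_a=\sigma_a^2$. Let
$$\mathbf E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\qquad \mathbf X=\mathbf E+\sum_a\sigma_a(u_av_a^\top+v_au_a^\top),$$
where the columns $u_a,v_a$ of $U,V$ are embedded in $\mathbb R^d\oplus\mathbb R^n$. Let $\mu^s,\tilde\mu^s$ be the symmetric laws with Stieltjes transforms $\varphi,\tilde\varphi$. By isotropy, for bounded continuous $f$,
$$v_a^\top f(\mathbf E)v_b\approx\delta_{ab}\int f\,d\mu^s,\qquad u_a^\top f(\mathbf E)u_b\approx\delta_{ab}\int f\,d\tilde\mu^s,\qquad u_a^\top f(\mathbf E)v_b\approx0. \tag{6}$$
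Drop the index $a$. For nonreal $z$, the resolvent identity gives
$$(z-\mathbf E)^{-1}u\approx(z-\mathbf X)^{-1}\{u-\sigma\tilde\varphi(z)v\},\qquad (z-\mathbf E)^{-1}v\approx(z-\mathbf X)^{-1}\{v-\sigma\varphi(z)u\}. \tag{7}$$
Since $\varphi(z)$ and $\tilde\varphi(z)$ lie in the same open half-plane, $D(z)$ is not a positive real. Solving (7) and using (6), we get $v_b^\top(z-\mathbf X)^{-1}v_a\approx\delta_{ab}\varphi/(1-\theta_aD)$. The same holds for the $u_a$ with $\tilde\varphi$ in the numerator. This proves convergence. Linear independence follows because $D$ is analytic and nonconstant.

For real $s\ne0$ we have $\operatorname{Im}\varphi=c\operatorname{Im}\tilde\varphi$. Hence
$$\psi_0:=\operatorname{Re}(\varphi+c\tilde\varphi)=\overline\varphi+c\tilde\varphi,\qquad c\operatorname{Im}D=\psi_0\operatorname{Im}\varphi. \tag{8}$$
Where $s\ge s_0$ and $\theta D\ne1$, direct calculation gives $\operatorname{Im}\{\varphi/(1-\theta D)\}=\operatorname{Im}\varphi/h$. So (2) holds there by Stieltjes inversion.

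Where $\theta D=1$, we have $h=0$, and the density of $\mu$ also vanishes. Otherwise (8) would give $\psi_0=0$ and $D=-|\varphi|^2/c\le0$.

Finally let $c\ne1$. None of these limiting spectral measures charges $0<|s|\le s_0$, and the atom of $\nu_\theta$ at zero is $(1-m)/\{1-\theta D(0)\}$. This completes (2). ∎

### A.2. The fixed point

We also use (4) with $\Omega_k=\eta I+\sum_{l\neq k}\Lambda_l$, for $\eta\ge0$. Completing the square gives
$$x^\top\Phi_k(\Omega)x=\min_{\int y\,d\mu_k=x}\Big[\Big\{\int y^\top h_ky\,d\mu_k-\|x\|^2\Big\}+\int(y-x)^\top\Omega(y-x)\,d\mu_k\Big]. \tag{9}$$
The term in braces is nonnegative because $\int h_k^{-1}d\mu_k\preceq I$. Thus $\Phi_k$ is increasing and concave, and $0\preceq\Phi_k\preceq\int h_kd\mu_k-I$. By monotone convergence it is continuous along decreasing sequences.

For a solution, put
$$G=\{(1+\eta)I+\Lambda\}^{-1},\qquad R_k=(h_k+\Omega_k)^{-1},\qquad b_k=R_kG^{-1}-I=R_k(I+\Lambda_k-h_k).$$
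Then $\int R_kd\mu_k=G$ and $\int b_kd\mu_k=0$. The minimizer in (9) at $\Omega_k$ is $y=(I+b_k)x$.

*Proof of Lemma 2.* Iterate (4), starting from the upper bounds $\int h_kd\mu_k-I$. The iterates stay in the stated algebra and decrease to the largest solution. This solution increases with $\eta$. As $\eta\downarrow0$ it decreases to a solution for $\eta=0$ that dominates all others, hence to the largest one.

If $\Theta_kx=0$, the choice $y\equiv x$ in (9) shows that $\Lambda_kx=0$.

Now let $\Lambda_kx=0$, and let $y$ be the minimizer. Then $\Omega_k(y-x)=0$ almost everywhere. Since $(h_k+\Omega_k)y=x+\Omega_kx$, we get $y=h_k^{-1}x$, and so $\int h_k^{-1}x\,d\mu_k=x$. The positive semidefinite measure $\nu_k-h_k^{-1}\mu_k$ therefore annihilates $x$, and $\Omega_k(\nu_k-\mu_kI)x=0$.

By linear independence, $\Omega_ke=0$ for each $e=\Pi_{k,\theta}x$ with $\theta>0$. Hence $Ge=\int h_k^{-1}e\,d\mu_k=e$, that is, $\Lambda e=0$. Summing over $\theta$ gives $\Lambda\Theta_kx=0$. ∎

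Suppose now that the $R_k$ are bounded. By (2),
$$d\nu_k\,\Omega_kR_k=d\nu_k-R_k\,d\mu_k,\qquad(\Omega_k\,d\nu_k\,\Omega_k+\Omega_k\,d\mu_k)R_k=\Omega_k\,d\nu_k .$$
Integrating, and using $G^{-1}-\Omega_k=I+\Lambda_k$, we obtain
$$\int d\nu_k\,\Omega_kb_k=\Lambda_k,\qquad\int b_k^\top(\Omega_k\,d\nu_k\,\Omega_k+\Omega_k\,d\mu_k)b_k=\Lambda_k^2+\Lambda_k. \tag{10}$$
Define
$$\Xi_k=\int(\Omega_kb_k-\Lambda_k)^\top d\nu_k\,(\Omega_kb_k-\Lambda_k),\qquad(\mathcal T\Gamma)_k=\int b_k^\top\Big(\sum_{l\ne k}\Gamma_l\Big)b_k\,d\mu_k .$$
The map $\mathcal T$ acts on $K$-tuples of symmetric matrices and preserves order. With $\boldsymbol\Lambda=(\Lambda_k)$, (10) gives
$$\Xi+\mathcal T\boldsymbol\Lambda\preceq\boldsymbol\Lambda. \tag{11}$$

**Lemma 3.** *For every candidate, $\ker\Lambda_k=\ker\Theta_k$, the matrix $\Omega_k$ is injective on each eigenspace of $\Theta_k$, and $h_k+\Omega_k\succ0$ on $[0,\infty]$. Moreover $\mathcal T^j\to0$ geometrically, and $\boldsymbol\Lambda$ is the largest solution of (4).*

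*Proof.* The first claim follows from Lemma 2 and $\Lambda\succ0$. Hence $\ker\Omega_k=\bigcap_{l\ne k}\ker\Theta_l$, and the second claim holds because there is no private vector. By (1), $\ker h_k(s)$ lies in a single eigenspace of $\Theta_k$, which gives the third.

Since $h_k$ is bounded, $\nu_k\succeq\epsilon\mu_kI$ for some $\epsilon>0$. As $b_k$ has mean zero,
$$\Xi_k\succeq\epsilon\int b_k^\top\Omega_k^2b_k\,d\mu_k\succeq\epsilon'(\mathcal T\boldsymbol\Lambda)_k$$
for some $\epsilon'>0$. So $\mathcal T\boldsymbol\Lambda\preceq\boldsymbol\Lambda/(1+\epsilon')$ by (11). Also $b_k$ vanishes on $\ker\Lambda_k=\ker\Theta_k$, so every $\mathcal T\Gamma$ lies between two multiples of $\boldsymbol\Lambda$. This proves the decay.

Let $\boldsymbol\Lambda^+$ be the largest solution. Inserting the minimizer for $\Omega_k$ into (9) at $\Omega_k^+$ gives $0\preceq\boldsymbol\Lambda^+-\boldsymbol\Lambda\preceq\mathcal T(\boldsymbol\Lambda^+-\boldsymbol\Lambda)$. Iterating yields $\boldsymbol\Lambda^+=\boldsymbol\Lambda$. ∎

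### A.3. The limit space

From now on $\mu_k,\nu_k,h_k$ are also viewed in the variable $t\in[0,1]$. This subsection uses only three facts: the limits in Lemma 1, identity (2), and that the $T_k$ are independent with laws invariant under orthogonal conjugations fixing $V$.

Let $\mathcal L_k=L^2(\nu_k)$, the space of $\mathbb R^r$-valued functions with squared norm $\int y^\top d\nu_k\,y$. Let $\mathcal L_k^\circ$ be the orthogonal complement of the constants $\mathbb R^r$. Let $\mathcal M_k^\circ$ be the mean-zero functions in $L^2(\mu_k)$. Define
$$\mathcal H=\mathbb R^r\oplus\bigoplus_k\mathcal H_k,\qquad\mathcal H_k=\bigoplus\mathcal M^\circ_{k_j}\otimes\dots\otimes\mathcal M^\circ_{k_2}\otimes\mathcal L^\circ_{k_1}.$$
The last sum runs over $j\ge1$ and sequences with $k_j=k$ and distinct neighbors. With $\mathcal N_k=\bigoplus_{l\ne k}\mathcal H_l$,
$$\mathcal H=\mathcal L_k\oplus\{L^2(\mu_k)\otimes\mathcal N_k\}. \tag{12}$$
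Let $T_k$ act on (12) as multiplication by $t$, and let $V$ also denote the standard basis of $\mathbb R^r\subset\mathcal H$. Then $\star$ and $H$ are defined on tuples of elements of $\mathcal H$. For tuples $Y,Y'$, write $Y^*Y'$ for the matrix of inner products.

**Lemma 4.** *For every monomial $F$ in $T_1,\dots,T_K$, we have $V^\top FV\approx V^*FV$.*

*Proof.* Define *reduced words* by $x_1=\sum_ay_a(T_{k_1})v_a$ and $x_i=f_i(T_{k_i})x_{i-1}$. Here $y\in\mathcal L^\circ_{k_1}$ and $f_i\in\mathcal M^\circ_{k_i}$ are polynomials, and $k_i\ne k_{i-1}$. By repeated centering, $Fv_a$ is a linear combination of columns of $V$ and reduced words, with the same coefficients for every $n$ and in $\mathcal H$. In $\mathcal H$ the reduced words are orthogonal to $V$.

It therefore suffices to show by induction that $\|x_i\|$ converges and that $x_i$ is asymptotically orthogonal to $V,x_1,\dots,x_{i-1}$. We may assume that the earlier norms have positive limits. The case $i=1$ is Lemma 1.

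Let $\mathcal E_k$ be spanned by $V$ and by those $x_{a-1},x_a$ with $a<i$ and $k_a=k$, omitting $x_0$. Given $x_1,\dots,x_{i-1}$, the law of $T_k$ is invariant under conjugations fixing $\mathcal E_k$ pointwise. Indeed, each successive conditioning is on the value of an equivariant function of a single $T_l$.

Take $k=k_i$. Then $x_{i-1}$ is not among the vectors spanning $\mathcal E_k$, so it is asymptotically orthogonal to $\mathcal E_k$. Let $e$ be its normalized component in $\mathcal E_k^\perp$. Averaging over rotations of $\mathcal E_k^\perp$ shows that, for any polynomial $f$ and any unit vector $g$ determined by the past,
$$g^\top f(T_k)e=(g^\top e)\,n^{-1}\operatorname{tr}f(T_k)+O_P(n^{-1/2}).$$
Taking $f=f_i$ gives the orthogonality. Taking $f=f_i^2$ and $g=e$ gives the norm. ∎

For $w=(w_k)$, with $w_k$ a tuple in $\mathcal H_k$, define $(\mathcal Bw)_k=(\sum_{l\ne k}w_l)\star b_k$. Because $b_k$ has mean zero, $(\mathcal Bw)_k$ is again a tuple in $\mathcal H_k$. The map $\mathcal B$ raises tensor length by one, and it acts on the Gram matrices $(w_k^*w_k)$ as $\mathcal T$.

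**Lemma 5.** *Let $V_0$ be the projection of $V$ onto $\ker H\subset\mathcal H^r$. Then $V^*V_0=V_0^*V_0=Q$. Moreover $V_0\star(h_k+\Omega_k)=V\Omega_k+N_k$, where $N_k\in\mathcal N_k^r$ and $N_k^*N_k=\Omega_k$.*

*Proof.* Take the largest solution for $\eta>0$. By (10), $\xi_k=(V\Omega_k)\star b_k-V\Lambda_k$ has entries in $\mathcal L_k^\circ$ and Gram matrix $\Xi_k$. By (11), $\sum_j\mathcal T^j\Xi\preceq\boldsymbol\Lambda$. So the orthogonal series $w=\sum_{j\ge0}\mathcal B^j\xi$ converges, and $w_k^*w_k\preceq\Lambda_k$. Put
$$Z_k=V\Omega_k+\sum_{l\ne k}w_l,\qquad Y_\eta=\Big\{V(\eta I+\Lambda)+\sum_lw_l\Big\}G .$$
Since $w=\xi+\mathcal Bw$, we have $Z_k\star b_k=V\Lambda_k+w_k=Y_\eta G^{-1}-Z_k$. This says that $Z_k=Y_\eta\star(h_k+\Omega_k)$. Summing over $k$ gives $(H+\eta)Y_\eta=\eta V$. Also
$$V^*Y_\eta=I-G,\qquad Y_\eta^*Y_\eta=G\Big\{(\eta I+\Lambda)^2+\sum_lw_l^*w_l\Big\}G\preceq I-G. \tag{13}$$

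Let $\eta\downarrow0$. The $Y_\eta$ are bounded, their projections onto $\ker H$ equal $V_0$, and $HY_\eta\to0$. So they converge weakly to $V_0$, and $V^*V_0=Q$. Then $\|V_0\|^2=\langle V,V_0\rangle=\operatorname{tr}Q$. By (13) the convergence is therefore strong, $V_0^*V_0=Q$, and $w_l^*w_l\to\Lambda_l$ for each $l$. Passing to the limit in $Z_k$ gives the last claim. ∎

### A.4. The lower bound

*The least favorable noise.* For one block, put
$$\Psi_0(s)=m\int\log|s^2-x^2|\,d\rho(x)+|c-1|\log|s| .$$
Its derivative is the function $\psi_0$ of (8). Choose an even $C^1$ function $\Psi\ge\Psi_0$ that equals $\Psi_0$ on $\operatorname{supp}\rho$, has bounded derivative $\psi$, and exceeds $|s|$ for large $|s|$. Then $\psi=\psi_0$ on the support. Give $E$ the isotropic density proportional to $\exp\{-n\sum_i\Psi(s_i(E))\}$.

Admissibility follows from the Laplace argument of [1, Section 2.6], which we recall. Let $N=d\wedge n$. The singular values have density proportional to $\exp\{-\sum_{i<j}L_n(s_i,s_j)\}\prod_ie^{-s_i}$, where
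$$L_n(s,x)=\Upsilon_n(s)+\Upsilon_n(x)-\log|s^2-x^2|,\qquad\Upsilon_n(s)=\frac{n\Psi(s)-|d-n|\log s-s}{N-1}.$$
Let $L=\lim L_n$ and $\mathcal I(\lambda)=\iint L\,d\lambda\,d\lambda$. Jensen's inequality under $\rho^{\otimes N}$ bounds the normalizing constant below by $\exp[-N^2\{\mathcal I(\rho)+o(1)\}/2]$. For each $M$, the function $L\wedge M$ is continuous on $[0,\infty]^2$, and $L_n\ge L\wedge M-o(1)$ uniformly. Letting $M\to\infty$, the empirical law concentrates at the minimizers of $\mathcal I$. If $\lambda\ne\rho$ and $\mathcal I(\lambda)<\infty$, the choice of $\Psi$ and the positivity of logarithmic energy give
$$\mathcal I(\lambda)-\mathcal I(\rho)\ge-\iint\log|s^2-x^2|\,d(\lambda-\rho)\,d(\lambda-\rho)>0 .$$
So the empirical law converges to $\rho$.

**Lemma 6.** *Take this noise in each block, and uniform $V,U_1,\dots,U_K$. Uniformly over data-dependent linear maps $\mathcal F$ on $\mathbb R^{n\times r}$ of operator norm at most one,*
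$$\mathbb E\langle\mathcal FV,HV\rangle=n^{-1}\mathbb E\operatorname{tr}\mathcal F+o(1). \tag{14}$$

*Proof.* First work in one block, with the notation of A.1. Put
$$\partial f(s)=\int\frac{f(s)-f(x)}{s-x}\,d\mu^s(x),$$
and define $\tilde\partial f$ likewise from $\tilde\mu^s$. For $f(s)=1/(z-s)$, relation (7) reads
$$f(\mathbf E)u\approx f(\mathbf X)u-\sigma(\tilde\partial f)(\mathbf X)v,\qquad f(\mathbf E)v\approx f(\mathbf X)v-\sigma(\partial f)(\mathbf X)u. \tag{15}$$

If $c\ne1$, alter $\psi_0$ on $(-s_0,s_0)$ so that it is smooth there, odd, and zero near the origin. Then (15) extends to $f=\psi_0$, as follows. It is preserved under linear combinations and under uniform convergence of $(f,\partial f,\tilde\partial f)$. Each Poisson smoothing of $\psi_0$ is a limit, in the uniform $C^1$ norm, of combinations of resolvent functions. These smoothings converge to $\psi_0$ in a Hölder norm, and in $C^1$ near $0$ if $c\ne1$. This suffices, since $\mu^s,\tilde\mu^s$ have bounded densities apart from a possible atom at $0$.

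By (8),
$$\int\frac{\psi_0(x)}{z-x}\,d\mu^s(x)=cD(z),\qquad\int\frac{\psi_0(x)}{z-x}\,d\tilde\mu^s(x)=D(z).$$
In each case both sides are analytic, continuous up to the real line and zero at infinity, with equal imaginary parts on the line. Hence, for $|s|\ge s_0$,
$$\partial\psi_0=\psi_0\varphi-cD=|\varphi|^2,\qquad\tilde\partial\psi_0=\psi_0\tilde\varphi-D=c|\tilde\varphi|^2 .$$
If $c\ne1$, also $\tilde\partial\psi_0(0)=-D(0)$. By (6) we may replace $\psi(\mathbf E)$ by $\psi_0(\mathbf E)$ when acting on $u$ or $v$. Therefore
$$v-\sigma\psi(\mathbf E)u\approx(1+\theta\tilde\partial\psi_0)(\mathbf X)v-\sigma\psi_0(\mathbf X)u,$$
$$cu-\sigma\psi(\mathbf E)v\approx(c+\theta\partial\psi_0)(\mathbf X)u-\sigma\psi_0(\mathbf X)v .$$
Let $g=\sigma\psi_0/(c+\theta|\varphi|^2)$, a bounded odd function. By (8),
$$(1+c\theta|\tilde\varphi|^2)(c+\theta|\varphi|^2)-\theta\psi_0^2=c|1-\theta D|^2 .$$
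Add $g(\mathbf X)$ times the second relation to the first. As the region $0<|s|<s_0$ carries no limiting spectral mass, we get
$$h(S;\theta)v\approx v-\sigma\psi(\mathbf E)u+g(\mathbf X)\{cu-\sigma\psi(\mathbf E)v\}. \tag{16}$$

We now integrate by parts. Given the data, $(V,U_1,\dots,U_K)$ has a $C^1$ density proportional to $e^\ell$ with respect to the uniform law, where
$$\nabla_V\ell=n\sum_k\psi_k(E_k)^\top U_k\Theta_k^{1/2},\qquad\nabla_{U_k}\ell=n\,\psi_k(E_k)V\Theta_k^{1/2}.$$
Here $\psi_k$ acts on singular values. Let $P^\perp=I-VV^\top$. For a smooth field $\zeta$, the divergence theorem on the Stiefel manifold, applied to the tangent field $P^\perp\zeta$, gives
$$\mathbb E\{\operatorname{tr}(P^\perp\circ d\zeta)-(n-r)\langle V,\zeta\rangle+\langle P^\perp\zeta,\nabla_V\ell\rangle\}=0 .$$
Take $\zeta=\mathcal FV$ and divide by $n$. Since $U_k^\top\psi_k(E_k)V\approx0$ by (6),
$$\mathbb E\Big\langle\mathcal FV,\;V-\sum_k\psi_k(E_k)^\top U_k\Theta_k^{1/2}\Big\rangle=n^{-1}\mathbb E\operatorname{tr}\mathcal F+o(1). \tag{17}$$
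The same formula in the variable $U_k$, for a bounded field $\zeta$ depending only on the data and $V$, gives
$$\mathbb E\langle\zeta,\;c_kU_k-\psi_k(E_k)V\Theta_k^{1/2}\rangle=o(1). \tag{18}$$

Insert (16) into $HV=V+\sum_k(V\star h_k-V)$. The terms containing $g$ contribute $o(1)$ by (18), and the rest is (17). All errors are bounded by quantities that do not involve $\mathcal F$ and tend to zero in mean. ∎

*Proof of Theorem 1.* Fix $\epsilon>0$ and let $\bar V=\epsilon(H^2+\epsilon)^{-1}V$. By Lemma 4 and polynomial approximation, $\bar V^\top\bar V\approx Q_\epsilon$ for a deterministic $Q_\epsilon$. By Lemma 5 and the spectral theorem, $Q_\epsilon\to Q$ as $\epsilon\downarrow0$.

Let $C$ be a fixed symmetric $r\times r$ matrix. Let $\hat P$ be symmetric, with bounded operator norm and $\|\hat P\|^2=o(n)$. Then
$$\langle\hat P,VCV^\top-\bar VC\bar V^\top\rangle=\langle\hat P(V+\bar V)C,\,V-\bar V\rangle=\langle\mathcal FV,HV\rangle,$$
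where
$$\mathcal FY=H(H^2+\epsilon)^{-1}\big[\hat P\{Y+\epsilon(H^2+\epsilon)^{-1}Y\}C\big].$$
This map depends only on the data and has bounded operator norm. Its trace is $O(\sqrt n\,\|\hat P\|)=o(n)$. By (14),
$$\mathbb E\langle\hat P,VCV^\top\rangle=\mathbb E\langle\hat P,\bar VC\bar V^\top\rangle+o(1).$$

For (i), take $C=xx^\top$. The right side is at most $x^\top Q_\epsilon x+o(1)$.

For (ii), we may project $\hat P$ onto the convex set of symmetric matrices of norm at most $\sqrt r$, since this does not increase the loss. With $C=\Pi$,
$$\mathbb E\|\hat P-P_J\|^2=\mathbb E\|\hat P-\bar V\Pi\bar V^\top\|^2+\operatorname{tr}\Pi-\operatorname{tr}(\Pi Q_\epsilon\Pi Q_\epsilon)+o(1).$$
In both cases let $\epsilon\downarrow0$. ∎

### A.5. The upper bound

**Lemma 7.** *Suppose that (4) holds and $\mathcal T^j\to0$. Let $T_k^\circ$ be independent orthogonally invariant symmetric matrices whose spectral laws converge in probability to $\mu_k$. Suppose their spectra lie in fixed compact intervals on which $h_k$ is continuous and $h_k+\Omega_k\succ0$. Then, for some $\epsilon>0$, the operator $H^\circ$ built from them by (3) satisfies $H^\circ\succeq\epsilon$ with probability tending to one.*

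*Proof.* Let $(\Gamma_k)=\sum_{j\ge0}\mathcal T^j(I,\dots,I)$ and $\Gamma_+=\sum_k\Gamma_k$. For small $\delta>0$ put
$$a_k=h_k+\Omega_k-\delta(\Gamma_+-\Gamma_k)\succ0,\qquad M=G^{-1}-\delta(\Gamma_+-I/2)\succ0 .$$
Differentiating in $\delta$, and using $(\mathcal T\Gamma)_k=\Gamma_k-I$,
$$\Big(\int a_k^{-1}d\mu_k\Big)^{-1}=G^{-1}-\delta(\Gamma_+-I)+O(\delta^2)\succ M .$$
Also $H^\circ Y=\sum_kY\star a_k-(K-1)YM+\delta(K-1)Y/2$. So it suffices to show, uniformly in $Y$, that
$$\sum_k\langle Y,Y\star a_k\rangle\ge(K-1)\langle Y,YM\rangle-o_P(1)\|Y\|^2. \tag{19}$$

Couple $T_k^\circ$ with a normalized GOE matrix $W_k$ having the same ordered eigenvectors. Split the spectral interval into finitely many pieces on which $a_k$ is nearly constant, avoiding atoms of $\mu_k$ at the cuts. Split $[-2,2]$ into consecutive pieces with the same masses under the semicircle law $\mathrm{sc}$.

On each piece let $f_k$ lie slightly below the corresponding values of $a_k$. Near the cuts and the edges, let it dip continuously to a small positive multiple of $I$. We can arrange that $(\int f_k^{-1}d\,\mathrm{sc})^{-1}\succeq M$. With probability tending to one, $f_k$ at each eigenvalue of $W_k$ is below $a_k$ at the matching eigenvalue of $T_k^\circ$.

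Schultz [19] proved that the operator norm of any noncommutative polynomial in independent normalized GOE matrices converges almost surely to its norm in free semicircular variables. This extends to matrix coefficients and continuous functions. So it suffices to prove (19) for the $f_k$ on the free product of $K$ copies of $L^2(\mathrm{sc})$.

There, let $P_k$ project onto words whose first letter is $k$. By Cauchy–Schwarz,
$$\int y^\top f_ky\,d\,\mathrm{sc}\ge\Big(\int y\,d\,\mathrm{sc}\Big)^\top M\Big(\int y\,d\,\mathrm{sc}\Big).$$
So the $k$th operator dominates $(1-P_k)\otimes M$. Sum over $k$ and use $\sum_kP_k\preceq1$. ∎

**Lemma 8 (rigidity).** *Let primes denote the quantities of a candidate whose noise laws are the true ones. Suppose that $Y\in\mathcal H^q$ satisfies $H'Y=0$, and that $Z_k=Y\star(h_k'+\Omega_k')$ satisfies*
$$Z_k^*f(T_k)Z_k=\int f\,(\Omega_k'\,d\nu_k'\,\Omega_k'+\Omega_k'\,d\mu_k) \tag{20}$$
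*for all $k$ and all continuous $f$. Then $Y=V_0O$, where $O^\top O=I_q$, $\Theta_kO=O\Theta_k'$ for all $k$, and the range of $O$ lies in $\mathcal U$.*

*Proof.* In this proof $G,b_k,\mathcal B$ belong to the candidate. We have $Z_k\star b_k=YG^{-1}-Z_k$, and $H'Y=0$ gives $\sum_kZ_k=(K-1)YG^{-1}$. Hence
$$Z_k=\sum_{l\ne k}Z_l\star b_l. \tag{21}$$

*Form of $Z_k$.* Since $b_kG$ is symmetric, the map $Z\mapsto Z\star b_k$ is self-adjoint for $\langle Z,Z'\rangle_G=\langle ZG,Z'\rangle$. So (21) gives, for any $w_k\in\mathcal H_k^q$,
$$\sum_k\langle Z_k,w_k\rangle_G=\sum_k\langle Z_k,(\mathcal Bw)_k\rangle_G .$$
By Lemma 3, $\mathcal B^jw\to0$, so iterating shows that this sum is zero. Thus $Z_k=VC_k+N_k$, with $C_k$ an $r\times q$ matrix and $N_k\in\mathcal N_k^q$.

*One isometry per block.* By (12), the left side of (20) equals $\int f\,(C_k^\top d\nu_k\,C_k+N_k^*N_k\,d\mu_k)$. Linear independence of the $\nu_{k,\theta}$ gives
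$$C_k^\top\Pi_{k,\theta}C_k=\Omega_k'\Pi_{k,\theta}'\Omega_k'\qquad(\theta>0).$$
By Lemma 3, $\Pi'_{k,\theta}\Omega_k'$ maps onto the $\theta$-eigenspace of $\Theta_k'$. So $\Pi_{k,\theta}C_k$ is this map followed by an isometry into the $\theta$-eigenspace of $\Theta_k$. Summing these isometries over $\theta>0$ gives a matrix $O_k=\Pi_kO_k\Pi_k'$ with
$$\Pi_kC_k=O_k\Omega_k',\qquad\Theta_kO_k=O_k\Theta_k',\qquad O_k^\top O_k=\Pi_k'. \tag{22}$$

*The isometries agree.* By (10), (22) and $\int b_kd\mu_k=0$,
$$V^*(Z_k\star b_k)=\int(d\nu_k-I\,d\mu_k)C_kb_k=O_k\int(d\nu_k'-I\,d\mu_k)\Omega_k'b_k=O_k\Lambda_k' .$$
Define $O=(\sum_lO_l\Lambda_l')\Lambda'^{-1}$. By (21), $C_k=O\Lambda'-O_k\Lambda_k'$. Comparing with (22) gives $\Pi_kO=O_k$. Hence
$$\sum_l(I-\Pi_l)O\Lambda_l'=0 .$$
Multiplying on the right by $O^\top$ and taking the trace gives $\sum_l\|(I-\Pi_l)O\Lambda_l'^{1/2}\|^2=0$. As $\Lambda_l'$ and $\Theta_l'$ have the same range, $O\Pi_l'=O_l=\Pi_lO$.

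It follows that $\Theta_lO=O\Theta_l'$ and $O^\top O\Pi_l'=\Pi_l'$. The ranges of the $\Pi_l'$ span $\mathbb R^q$ because $\Lambda'\succ0$. So $O^\top O=I$, and also $C_k=O\Omega_k'$.

*Identification of $Y$.* The range of $O$ is invariant under all $\Theta_k$. The iteration in Lemma 2 respects invariant subspaces, so $(O^\top\Lambda_kO)$ is the largest solution for the candidate. By Lemma 3, $\Lambda_kO=O\Lambda_k'$.

By Lemma 5, $V_0O$ is then an element of $\ker H'$ with the same matrices $C_k$ as $Y$. For the difference $Y-V_0O$, the tuples $w_k=Z_k\star b_k$ therefore lie in $\mathcal H_k^q$ and satisfy $w=\mathcal Bw$. Hence $w=0$ and $Y=V_0O$.

Finally, $O^\top$ sends $\ker\Lambda$ into $\ker\Lambda'=\{0\}$. It sends a private vector to a private vector of the candidate or to zero, hence to zero. So the range of $O$ lies in $\mathcal U$. ∎

*Proof of Theorem 2.* Let $\mathcal P_0\subset\mathcal P$ consist of the candidates with the true noise laws. Let $T_k^\circ=P^\perp T_kP^\perp$, and let $H_\omega,H_\omega^\circ$ be the operators (3) built from the $T_k$ and the $T^\circ_k$.

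On matrices with columns in the span of $V$, $H_\omega^\circ$ is the identity. On the complement, Lemmas 3 and 7 apply. By a finite cover of $\mathcal P_0$, there is an $\epsilon>0$ such that, with probability tending to one,
$$H_\omega^\circ\succeq\epsilon\quad\text{for all }\omega\in\mathcal P_0. \tag{23}$$
Every subsequence has a further subsequence along which, almost surely, (23) eventually holds and the limits in Lemmas 1 and 4 hold. Fix such an outcome.

Call a finite sum $p=\sum_FFVC_F$, over monomials $F$ and with matrix coefficients $C_F$, a *polynomial vector*. Write $Y_n\rightsquigarrow Y\in\mathcal H^q$ if $\|Y_n-p\|\to\|Y-p\|$ for every such $p$, evaluated at size $n$ on the left and in $\mathcal H$ on the right. Polynomial vectors are dense in $\mathcal H^q$. So every $Y$ is such a limit, and this convergence preserves inner products and the operations $\star$.

*Compactness.* For a polynomial $f$, telescoping shows that $\{f(T_k)-f(T_k^\circ)\}Y=\sum_{i\le\deg f}T_k^iVC_i$, with $\|C_i\|=O(\|Y\|)$. Thus $H_\omega-H_\omega^\circ$ is approximated, uniformly in $n$, by maps of bounded rank whose values are polynomial vectors. By (23), for $\omega\in\mathcal P_0$ only boundedly many eigenvalues of $H_\omega$ lie below $\epsilon/2$.

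Now let $Y_n$ be bounded, with $H_\omega Y_n\to0$. Then
$$Y_n=(H_\omega^\circ)^{-1}(H_\omega^\circ-H_\omega)Y_n+o(1).$$
By (23), the inverse is uniformly approximable by polynomials in the $T_k^\circ$, and these preserve polynomial vectors. So for each $\delta>0$, $Y_n$ is eventually within $\delta$ of a polynomial vector with bounded degree and bounded coefficients. A diagonal argument gives a subsequence with $Y_n\rightsquigarrow Y$ and $H_\omega Y=0$.

*Small discrepancy forces the answer.* Suppose that $\Delta(\hat\omega,\hat Y)\to0$ along a subsequence. Along a further subsequence $\hat\omega\to\omega$, and the trace terms of $\Delta$ force $\omega\in\mathcal P_0$. By compactness we may assume that $\hat Y\rightsquigarrow Y$. Then $Y$ satisfies the hypotheses of Lemma 8, so $Y=V_0O$ and $q\le\dim\mathcal U$. This proves (ii). If $q=\dim\mathcal U$, Lemma 5 gives the four matrix limits in (i).

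*The discrepancy is small.* Let $\omega\in\mathcal P$ be the visible part, with basis $O$. Choose $\omega_n\in\mathcal P_n$ tending to $\omega$, and $Y_n\rightsquigarrow V_0O$. By Lemma 5, $\Delta(\omega_n,Y_n)\to0$ and $\lim\|Y_n\|^2<q$. Only boundedly many eigenvalues of $H_{\omega_n}$ lie in $[-\epsilon/4,\epsilon/4]$. So $Y_n$ is within $o(1)$ of the net searched in Step 3, and $\Delta(\hat\omega,\hat Y)\to0$.

It remains to compute the loss. By (5), $QO(O^\top\Pi O)O^\top Q=Q\Pi Q$. So $\|\hat P_J\|^2$ and $\langle\hat P_J,P_J\rangle$ both tend to $\operatorname{tr}(\Pi Q\Pi Q)$. The loss is bounded, which gives convergence in mean. On $\mathcal U\cap\operatorname{range}\Pi$, the Gram matrix of the estimated joint scores and their inner products with the true ones both tend to the compression of $Q$. This gives the principal angles. ∎

### A.6. Thresholds and initial ranks

*Proof of Corollary 1.* All $\kappa_k$ are positive, because $\nu_k\ne\mu_k$. If some $\nu_k$ is not absolutely continuous with respect to $\mu_k$, then $\Phi_k(0)>0$. In that case both $Q>0$ and $\sum_k\kappa_k>1$ hold.

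Otherwise $\Phi_k(0)=0$ and $\Phi_k'(0+)=\int h_k^{-2}d\mu_k-1\in(0,\infty]$. The function $\Phi_k$ is concave, bounded and analytic on $(0,\infty)$, so $\Phi_k(\Omega)/\Omega$ decreases strictly to zero. For $\lambda>0$, let $\Omega_k(\lambda)$ solve $\Omega+\Phi_k(\Omega)=\lambda$. Equation (4) has a solution with $\Lambda=\lambda$ exactly when
$$\sum_k\Phi_k\{\Omega_k(\lambda)\}/\lambda=1 .$$
The left side decreases strictly and continuously from $\sum_k\kappa_k$ to $0$. This proves the criterion.

Let $Q>0$. The model is then a candidate. Apply Lemma 7 to the compressions of the matrices $h_k(T_k)$ to $V^\perp$, with the identity as weight function and the image of $\mu_k$ under $h_k$ as spectral law. By interlacing, the second smallest eigenvalue of $H$ is at least $\epsilon$ with probability tending to one. By Lemmas 4 and 5, there are vectors $Y_n$ with $HY_n\approx0$, $V^\top Y_n\approx Q$ and $\|Y_n\|^2\approx Q$. So the bottom eigenvector is $\pm Y_n/\|Y_n\|+o_P(1)$, and its squared cosine with $V$ tends to $Q$. ∎

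*Proof of Theorem 3.* The measure $\nu_k$ has no atom at $\tau_k$ and dominates a positive multiple of $\mu_kI$. So $V^\top\tilde P_kV\approx B_k$ and $0\prec B_k\prec I$. The matrices $T_k=\tilde P_k$ thus have the three properties used in A.3, with two-point measures and with $\bar h_k$ interpolated linearly on $[0,1]$. Hence Lemmas 4 and 5 hold for the corresponding operator $\bar H$, with $\bar Q$ in place of $Q$.

(i) Use the noise and prior of Theorem 1, and condition on $V,\tilde P_1,\dots,\tilde P_K$. The conditional law of $S_k$ is invariant under orthogonal conjugations that fix $V$ and commute with $\tilde P_k$. So the component of $V\star h_k$ orthogonal to the columns of $\tilde P_kV$ and $(I-\tilde P_k)V$ has conditional mean zero. By (2),
$$V^\top\tilde P_k(V\star h_k)\approx\alpha_kI,\qquad V^\top(I-\tilde P_k)(V\star h_k)\approx(1-\alpha_k)I .$$
The remaining component is therefore $V\star\bar h_k+o_P(1)$, and it is bounded. Thus (14) holds with $\bar H$ whenever $\mathcal F$ depends only on the $\tilde P_k$. The proof of Theorem 1 now applies unchanged.

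(ii) Blocks with $\beta_k=\alpha_k$ have $\bar h_k\equiv1$ and can be dropped. For the others,
$$\int\bar h_k^{-2}d\mu_k=1+\frac{(\beta_k-\alpha_k)^2}{\alpha_k(1-\alpha_k)},$$
so the criterion follows as in Corollary 1.

If $\bar Q>0$, all the remaining $\Lambda_k$ are positive, and the argument of Lemma 3 gives $\mathcal T^j\to0$. The last paragraph of the proof of Corollary 1 then applies to $\bar H$. Finally, $\bar H$ is a multiple of the identity minus $\sum_k\frac{\beta_k-\alpha_k}{\beta_k(1-\beta_k)}\tilde P_k$. ∎
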